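\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mc}{\mathsf{c}}
\newcommand{\md}{\mathsf{d}}
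\newcommand{\eps}{\varepsilon}
\newcommand{\ext}{{\textstyle\bigwedge}}

\begin{document}
\title[Games with a Nash equilibrium for every state equation]{Mean-field
linear-quadratic games that have an open-loop Nash equilibrium for every
state equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonzero-sum linear-quadratic stochastic differential games of
mean-field type with bounded random coefficients, non-negative state weights
and uncontrolled diffusion, in which each player pays for her own control.
We fix the input matrices and the costs, and ask when an open-loop Nash
equilibrium exists whatever the other coefficients of the state equation.
This happens if and only if, at every date, a pairing between the past inputs
and the future state weights of the players has rank at most one. The
equilibrium is then unique. Otherwise some state equation leaves the game
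without even approximate equilibria, and this includes state dimension one.
For deterministic time-invariant games without mean-field terms, the same
condition characterizes existence for all constant system matrices, horizons
and initial states.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with open-loop Nash equilibrium points (NEP) of the
$m$-player game whose $\R^n$-valued state satisfies
\begin{equation}\label{state}
X_t=x+\int_0^t\Big\{A_sX_s+D_s\E[X_s]+\sum_{i=1}^mC^i_su^i_s+\beta_s\Big\}ds
+\int_0^t\{\sigma_sX_s+\alpha_s\}dW_s,\quad t\le T,
\end{equation}
and in which player $i$ minimizes
\begin{equation}\label{cost}
\begin{split}
J_i(u)=\frac12\E\Big[&X_T^\top Q^iX_T+\E[X_T]^\top R^i\E[X_T]\\
&+\int_0^T\big\{X_s^\top M^i_sX_s+\E[X_s]^\top\Gamma^i_s\E[X_s]
+(u^i_s)^\top N^i_su^i_s\big\}ds\Big].
\end{split}
\end{equation}
The coefficients are bounded and may be random, the state weights are
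non-negative and $N^i$ is uniformly positive. We call
$(C^i,N^i,M^i,\Gamma^i,Q^i,R^i)_{i\le m}$ the \emph{players} and
$(A,D,\sigma,\alpha,\beta,x)$ the \emph{dynamics}, and we set
$K^i:=C^i(N^i)^{-1}(C^i)^\top$.

Although each player faces a strictly convex problem, a NEP may fail to exist
\cite{Ei}. Chen, Djehiche and Hamad\`ene \cite{CDH}, extending
\cite{H98,H99}, give conditions for existence on every horizon. Besides
smallness of $D$ and $\sum K^iR^i$, their assumption (H2) requires that
(i) $C^i$ and $N^i$ be time independent, (ii) $\sum K^iQ^i$ and $\sum K^iM^i$
be coercive, and (iii) each $K^i$ commute with $A^\top$, $D^\top$ and
$\sigma^\top$. Commutation merges the $m$ adjoint equations into one, at the
price of tying the players to the dynamics. We ask what is left without this
tie: \emph{which players have a NEP whatever the dynamics?}

The known criteria that are both necessary and sufficient concern one given
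game. They ask that an operator \cite{LR} or a matrix \cite{En} be invertible,
or that a backward-forward SDE be solvable \cite{SY}. For McKean--Vlasov games,
\cite{MP} constructs equilibria provided a Riccati system has a solution. In
the deterministic theory there are also two classical sufficient conditions
that do not involve $A$: the state weights of the players are proportional, or
the $K^i$ are proportional (see \cite{AB} and the accounts in \cite{En,AFIJ}).
We know of no earlier necessary condition for existence under all dynamics.

Theorem \ref{main} answers the question. To each date $r$ we attach two
subspaces of $\R^m$. The first is spanned by the ways in which the $K^i$ vary
from player to player before $r$, the second by the ways in which the state
weights do so after $r$. A NEP exists for all dynamics if and only if, for
every $r$, the scalar product between these subspaces has rank at most one.
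No coercivity, commutation, smallness or regularity in time is needed. For two
players the condition says that the $K^i$ are proportional up to some date and
the state weights are proportional from that date on; the two classical cases
are the endpoints of this family. With three players there are further
solutions, even with constant coefficients. The main work lies in the
necessity, which holds in every dimension $n\ge1$. In dimension one it comes
from the combination of random coefficients with the term $D_s\E[X_s]$, which
lets a scalar equation imitate finite-rank operators on $L^2(\Omega)$.

The dynamics used in that proof are random and vary quickly. Theorem \ref{lti}
shows, by a different argument, that constant matrices $A$ already detect the
condition in deterministic time-invariant games without mean-field terms.

Section 2 formulates the rank condition and proves Theorem \ref{main}.
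Section 3 treats time-invariant games. Section 4 contains examples, one of
which shows that (H2)(iii) cannot be removed from \cite{CDH}.

\section{A rank condition for the existence of equilibria}

Let $W$ be a one-dimensional Brownian motion and $(\F_t)_{t\le T}$ its
completed filtration. We write $\bL_t:=L^2(\F_t;\R^n)\subset\bL_T$ and
$\E_t:=\E[\,\cdot\,|\F_t]$. Let $\M(r,s)$ be the Hilbert space of
square-integrable progressively measurable $\R^n$-valued processes on $(r,s)$,
and let $\X(r):=\M(r,T)\times\bL_T$. The standing assumptions are these.
\begin{enumerate}
\item The processes $A,D,\sigma,\alpha,\beta,C^i,N^i,(N^i)^{-1},M^i$ are bounded
and progressively measurable, $Q^i$ is bounded and $\F_T$-measurable,
$\Gamma^i$ is bounded and deterministic, and $R^i$ and $x$ are constant.
\item The matrices $N^i,M^i,\Gamma^i,Q^i,R^i$ are symmetric and non-negative.
\end{enumerate}
Controls are square-integrable and progressively measurable. A collective
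control $u$ is an \emph{$\eps$-NEP} if no player can lower her cost by more
than $\eps$ by changing her own control. A NEP is a $0$-NEP.

Set $\bM^i_t\xi:=M^i_t\xi+\Gamma^i_t\E[\xi]$ and
$\bQ^i\xi:=Q^i\xi+R^i\E[\xi]$. Then $H^i:=(\bM^i,\bQ^i)$ is a non-negative
self-adjoint operator on each $\X(r)$. Define $L:\M(0,T)\to\X(0)$ by
$Lv:=(X,X_T)$, where
\[
dX_t=\{A_tX_t+D_t\E[X_t]+v_t\}dt+\sigma_tX_tdW_t,\qquad X_0=0.
\]
Let $Y^0\in\X(0)$ be the trajectory of \eqref{state} with $u=0$ and $\beta=0$,
and put
\begin{equation}\label{B}
B:=\sum_{i=1}^mK^iL^*H^iL,\qquad f:=\beta-\sum_{i=1}^mK^iL^*H^iY^0 .
\end{equation}
We start with an operator form of the maximum principle, in the spirit of
\cite{LR}. The processes $L^*H^i(Y^0+Lv)$ below are the adjoint processes
$p^i$ of \cite{CDH}.

\begin{proposition}\label{reduction}
The map $u\mapsto v:=\beta+\sum C^iu^i$ is a bijection from the set of NEP onto
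the set of solutions of $(I+B)v=f$. If an $\eps$-NEP exists for every $\eps>0$,
then $f$ lies in the closure of the range of $I+B$.
\end{proposition}

\begin{proof}
The trajectory is $Y^0+Lv$. The cost $J_i$ is convex and quadratic in $u^i$,
with gradient $\gamma^i=N^iu^i+(C^i)^\top L^*H^i(Y^0+Lv)$. Hence
\[
(I+B)v-f=\sum C^i(N^i)^{-1}\gamma^i .
\]
The NEP are the controls with all $\gamma^i=0$. Each solution $v$ comes from
exactly one of them, namely
$u^i=-(N^i)^{-1}(C^i)^\top L^*H^i(Y^0+Lv)$. At an $\eps$-NEP we have
$\|\gamma^i\|^2=O(\eps)$, because the Hessian of $J_i$ is bounded.
\end{proof}

For $0<r<T$, consider the following subspaces of $\R^m$:
\[
\cK_r:=\operatorname{span}\big\{(\langle v,K^iv\rangle)_{i\le m}:v\in\M(0,r)\big\},
\qquad
\cH_r:=\operatorname{span}\big\{(\langle Y,H^iY\rangle)_{i\le m}:Y\in\X(r)\big\}.
\]
They depend only on the players, and their generators have non-negative
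entries. For $c\in\R^m$ write $K(c):=\sum c_iK^i$, and likewise for other
families indexed by the players. Then $c\perp\cK_r$ if and only if $K(c)=0$
a.e.\ on $(0,r)\times\Omega$, and $c\perp\cH_r$ if and only if $H(c)=0$ on
$\X(r)$. On an atomless space a non-zero multiplication operator has infinite
rank. So the latter property means that $Q(c)=R(c)=0$ and that
$M(c)=\Gamma(c)=0$ a.e.\ after time $r$. Our condition reads
\[
\text{(R)}\qquad
(k\cdot h)(k'\cdot h')=(k\cdot h')(k'\cdot h)\quad
\text{for all }r\in(0,T),\ k,k'\in\cK_r,\ h,h'\in\cH_r .
\]

\begin{theorem}[Existence for all dynamics]\label{main}
Fix $n,m\ge1$, $T>0$ and the players. Under the standing assumptions, the
following are equivalent.
\begin{itemize}
\item[(a)] Condition {\rm(R)} holds.
\item[(b)] For all dynamics, the game has exactly one NEP.
\item[(c)] For all dynamics in which $x,\sigma,\alpha$ vanish and $A,D$ are
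step processes, the game has an $\eps$-NEP for every $\eps>0$.
\end{itemize}
\end{theorem}

Call two objects \emph{proportional} if a non-trivial linear combination of
them, with constant deterministic coefficients, vanishes.

\begin{corollary}\label{two}
Two players have a NEP for all dynamics if and only if one of the following
holds:
\begin{itemize}
\item[(i)] $K^1$ and $K^2$ are proportional on $(0,T)$;
\item[(ii)] for some $\tau\in[0,T)$, $K^1$ and $K^2$ are proportional on
$(0,\tau)$, and $(M^1,\Gamma^1,Q^1,R^1)$ and $(M^2,\Gamma^2,Q^2,R^2)$ are
proportional on $(\tau,T]$.
\end{itemize}
\end{corollary}

\begin{proof}
For $m=2$, (R) says that $\cK_r$ and $\cH_r$ are never both equal to $\R^2$.
Take $\tau:=\sup\{r:\dim\cK_r\le1\}$, with $\sup\emptyset=0$. Both families are
monotone in $r$, hence constant on small open intervals on either side of
$\tau$, and this gives (i) or (ii). The converse is immediate.
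\end{proof}

Clearly (b) implies (c). We now prove the two other implications.

\subsection{The condition is sufficient}
Assume (R) and fix the dynamics. We show that $I+B$ is invertible.

Since $\cK_r$ increases and $\cH_r$ decreases with $r$, there is a partition
$0=t_0<\dots<t_N=T$ such that they take constant values $\cK^j,\cH^j$ on each
$(t_{j-1},t_j)$. Split $\{1,\dots,N\}$ into blocks of consecutive indices by
cutting between $j$ and $j+1$ whenever $\cK^j\perp\cH^{j+1}$.

Fix a block $\{j_0,\dots,j_1\}$. We claim that there are $k^*\in\cK^{j_0}$ and
$h^*\in\cH^{j_1}$ with non-negative entries such that
\begin{equation}\label{factor}
k\cdot h=(k\cdot h^*)(k^*\cdot h)\qquad
\text{for }k\in\cK^j,\ h\in\cH^j,\ j_0\le j\le j_1 .
\end{equation}
If $\cK^{j_0}\perp\cH^{j_0}$, then $j_1=j_0$ and we take $k^*=h^*=0$. Otherwise
we show by induction that $\cK^{j_0}\not\perp\cH^j$ throughout the block.
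Suppose $k\cdot h\ne0$ with $k\in\cK^{j_0}$, $h\in\cH^j$ and $j<j_1$. There are
$k'\in\cK^j$ and $h'\in\cH^{j+1}\subset\cH^j$ with $k'\cdot h'\neq0$, and (R)
gives $k\cdot h'\neq0$. We can therefore choose generators $k^*$ of $\cK^{j_0}$
and $h^*$ of $\cH^{j_1}$ with $k^*\cdot h^*=1$. Then (R) gives \eqref{factor}.

Let $Y\in\X(0)$ and $p^i:=L^*H^iY$. If $c\perp\cH^j$, then $H(c)Y$ vanishes after
$t_{j-1}$. So does $p(c)$, because $L$ is non-anticipative. Thus, a.e.\ on
$(t_{j-1},t_j)\times\Omega$, each coordinate of $(p^i)_{i\le m}$ is a vector of
$\cH^j$, while each entry of $(K^i)_{i\le m}$ is a vector of $\cK^j$. By
\eqref{factor}, $\sum K^ip^i=K(h^*)p(k^*)$ there. Hence
\[
Bv=K(h^*)L^*H(k^*)Lv\qquad\text{on }(t_{j_0-1},t_{j_1}).
\]
If $j_1<N$, then $k^*\perp\cH^{j_1+1}$, so the right-hand side does not depend
on the values of $v$ after $t_{j_1}$. Therefore $I+B$ is block triangular. Its
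diagonal blocks have the form $I+FG$ with $F,G$ bounded, self-adjoint and
non-negative. Such an operator is invertible, because $I+F^{1/2}GF^{1/2}$ is.
Proposition \ref{reduction} gives (b). \qed

\subsection{The condition is necessary}
From now on $x,\sigma,\alpha$ vanish, so that $f=\beta$ and the state solves an
ordinary differential equation in $\bL_T$. The plan is to enlarge the class of
dynamics by allowing jumps, to derive from (c) a quadratic identity between the
past and the future of a date $r$, and to extract (R) from that identity.

A \emph{gate} at time $s\in(0,T]$ is a finite-rank operator on $\bL_s$, extended
by zero on $\bL_s^\perp$. A \emph{chain} is a finite family of gates at distinct
times. It defines an operator $L$, and then $B$ by \eqref{B}, through
\[
X_t=\int_0^tU(t,s)v_s\,ds,
\]
where $U(t,s)$ is the time-ordered product of the gates in $(s,t]$. The first
lemma is a Lie saturation argument of the kind used in geometric control
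\cite{Ju}.

\begin{lemma}\label{gates}
Let $L_\theta$, $0\le\theta\le1$, be the operator of a chain in which one gate
has been multiplied by $\theta$. For each $\eps>0$ there are step processes
$A^\theta,D^\theta$ whose operators $\tilde L_\theta$ are norm-continuous in
$\theta$ and satisfy $\sup_\theta\|\tilde L_\theta-L_\theta\|\le\eps$.
\end{lemma}

\begin{proof}
Fix $s\in(0,T]$. Call a random variable \emph{early} if it is bounded and
$\F_{s'}$-measurable for some $s'<s$. Early vectors are dense in $\bL_s$. Let
$\mathfrak g$ be the space of operators $\xi\mapsto A\xi+D\E[\xi]$ on $\bL_T$,
with $A,D$ early matrices. Let $\mathsf G$ be the group generated by
$\exp\mathfrak g$ and $\overline{\mathsf G}$ its norm closure. We first show
that $\overline{\mathsf G}$ contains all gates at time $s$.

Let $\mathfrak l$ be the set of bounded operators $F$ such that
$e^{tF}\in\overline{\mathsf G}$ for all real $t$. It is closed, it is stable
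under conjugation by $\mathsf G$, and it is a vector space by Lie's product
formula. Write $\eta\otimes\zeta$ for $\xi\mapsto\langle\zeta,\xi\rangle\eta$.
If $\eta$ is early and $z\in\R^n$, then $\eta\otimes z\in\mathfrak g$. If $\rho$
is the exponential of an early scalar, multiplication by $\rho$ belongs to
$\mathsf G$, and so
\[
\eta\otimes\rho z=\rho^{-1}(\rho\eta\otimes z)\rho\in\mathfrak l .
\]
By linearity and density, $\mathfrak l$ contains all gates at time $s$. It also
contains $I$. Let $\Pi$ be the orthogonal projection onto a finite-dimensional
space $V\subset\bL_s$, and let $F=\Pi F\Pi$. Then
\[
e^F\Pi=\lim_{\lambda\to\infty}e^{F-\lambda(I-\Pi)}\in\overline{\mathsf G}.
\]
Taking products and limits, we get $\Phi\Pi\in\overline{\mathsf G}$ for every
endomorphism $\Phi$ of $V$ with $\det\Phi\ge0$. Every gate has this form, with
determinant zero, when $V$ is large enough.

Now replace each gate by a nearby element $e^{F_l}\cdots e^{F_1}$ of the
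corresponding group, and replace $\theta$ by $\theta+\eps'$ with $\eps'>0$
small. This changes $U$ uniformly little. For a gate at time $s$, divide the
window $(s-\delta,s)$ into $l$ equal parts and use the generator $lF_j/\delta$
on the $j$th part. On the window of the distinguished gate, add
$\delta^{-1}\log(\theta+\eps')I$. Outside the windows take $A=D=0$. For small
$\delta$ these are adapted step processes. Their propagator is bounded
uniformly in $(\delta,\theta)$, and it equals the modified $U$ unless one of
its two arguments lies in a window. We conclude by letting $\delta\to0$ in
\[
\|\tilde L-L\|^2\le\iint_{s<t}\|\tilde U(t,s)-U(t,s)\|^2ds\,dt
+\int_0^T\|\tilde U(T,s)-U(T,s)\|^2ds. \qedhere
\]
\end{proof}

For a chain, the equilibrium equations are
\begin{equation}\label{bvp}
\begin{cases}
\dot X_t=-\sum K^i_tp^i_t,\quad
p^i_t=\E_t\big[p^i_{t'}+\int_t^{t'}\bM^i_sX_sds\big]
&\text{between gates }(t<t'),\\[2pt]
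X_s=\Phi X_{s-},\quad p^i_{s-}=\Phi^*p^i_s&\text{at a gate $\Phi$ at time }s.
\end{cases}
\end{equation}
Fix $r\in(0,T]$. A \emph{past} at $r$ is a chain on $(0,r)$. Let
$L_-v\in\M(0,r)$ be its trajectory, $\ell v:=X_{r-}$ and
$B_-:=\sum K^iL_-^*\bM^iL_-$. We call the past \emph{regular} if $I+B_-$ is
invertible. In that case \eqref{bvp}, with $X_0=0$ and prescribed $(p^i_{r-})$,
has a unique solution on $[0,r)$, and
\[
X_{r-}=-\sum G^ip^i_{r-},\qquad G^i:=\ell(I+B_-)^{-1}K^i\ell^* .
\]
A \emph{future} at $r$ is a chain on $(r,T]$. Write its trajectory from
$X_r=\xi$ as $S\xi+L_+v\in\X(r)$, and set $B_+:=\sum K^iL_+^*H^iL_+$. We call it
\emph{regular} if $I+B_+$ is invertible. In that case \eqref{bvp}, with
prescribed $X_r$ and $p^i_T=\bQ^iX_T$, has a unique solution on $[r,T]$, and
\[
p^i_r=P^iX_r,\qquad
P^i:=S^*H^i\Big(S-L_+(I+B_+)^{-1}\sum_jK^jL_+^*H^jS\Big).
\]
For $r=T$ this means $P^i=\bQ^i$. Regular pasts and futures exist: take zero
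gates on a fine grid, which contains $T$ in the case of a future.

Let $\cG_r$ be the set of $2\times2m$ matrices $g=(g_1\ \cdots\ g_m)$ with
$g_i=\zeta^*G^i\zeta$. Let $\cP_r$ be the set of $2m\times2$ matrices $\pi$ with
blocks $\pi_i=\eta^*P^i\eta$. Here the past and the future range over all
regular ones, and $\zeta,\eta:\R^2\to\bL_r$ over all linear maps. Both sets are
stable under the congruence $g_i\mapsto\phi^\top g_i\phi$,
$\pi_i\mapsto\phi^\top\pi_i\phi$ by any $2\times2$ matrix $\phi$. We denote by
$g_{jl},\pi_{jl}\in\R^m$ the vectors formed by the $(j,l)$ entries of the
blocks.

\begin{lemma}\label{sign}
If {\rm(c)} holds, then for $0<r<T$, $g\in\cG_r$ and $\pi\in\cP_r$,
\begin{equation}\label{identity}
(g_{11}\cdot\pi_{11})(g_{21}\cdot\pi_{12})-(g_{11}\cdot\pi_{12})(g_{21}\cdot\pi_{11})=0 .
\end{equation}
\end{lemma}

\begin{proof}
Join the past and the future by the gate $\theta\Phi$ at time $r$, where
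$\Phi:=\eta\zeta^*$. Then
$L_\theta(v_-,v_+)=(L_-v_-,\ \theta S\Phi\ell v_-+L_+v_+)$. The operator $I+B_0$
is block diagonal and invertible, and
\[
(I+B_0)^{-1}(I+B_\theta)=I+F_\theta,
\]
where all the $F_\theta$ have their range in one finite-dimensional space $V$.
The Schur complement of $I+B_+$ in $I+B_1$ is
$I+B_-+\sum K^i\ell^*\Phi^*P^i\Phi\ell$. Consequently
\[
\det(I+F_1)=\det\Big(I+\sum G^i\Phi^*P^i\Phi\Big)=\det(I_2+g\pi),
\qquad\det(I+F_0)=1 .
\]

Suppose that $\det(I_2+g\pi)<0$. For the step dynamics of Lemma \ref{gates},
\[
(I+B_0)^{-1}(I+\tilde B_\theta)=I+F_\theta+E_\theta
=\big(I+F_\theta(I+E_\theta)^{-1}\big)(I+E_\theta),
\]
where $E_\theta$ is continuous in $\theta$ and uniformly as small as we wish.
The determinant of the first factor on $V$ is continuous, and it has opposite
signs at $\theta=0$ and $\theta=1$. For some $\theta$, this factor is thus a
non-injective finite-rank perturbation of $I$. The range of $I+\tilde B_\theta$
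is then closed and proper, so it misses some bounded process $\beta$. By
Proposition \ref{reduction} this contradicts (c).

Hence $\det(I_2+g\pi)\ge0$. Replace $g_i$ by $t^2\phi^\top g_i\phi$ and let
$t\to\infty$. This gives $\det\phi\cdot\det(\sum g_i\phi\pi_i)\ge0$. Taking
$\phi=\operatorname{diag}(1,\eps)$ and letting $\eps\to0$ from both sides, we get
$\det(\sum g_i\operatorname{diag}(1,0)\pi_i)=0$, which is \eqref{identity}.
\end{proof}

The operators $G^i$ and $P^i$ mix the inputs and the state weights in a
nonlinear way. To separate them we use the scattering matrix of a short
interval (cf.\ \cite{Re}), in which the mixing is of second order. Let
$0<r<s\le T$, let $\Delta:=s-r$ be small, and let $e:\R^2\to\bL_r$ be an
isometry. For $z\in\R^2$ and $y=(y^i)\in\R^{2m}$ consider, on $[r,s)$,
\begin{equation}\label{local}
X_t=ez-\int_r^t\sum K^i_{t'}p^i_{t'}dt',\qquad
p^i_t=ey^i+\E_t\int_t^s\bM^i_{t'}X_{t'}dt' .
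\end{equation}
By contraction there is a unique solution. In $\bL_T$ it satisfies
\[
p^i_t-ey^i=O(\Delta|z|+\Delta^2|y|),\qquad X_t-ez=O(\Delta|y|+\Delta^2|z|).
\]
Inserting these bounds into \eqref{local}, we find
\[
e^*X_{s-}=\ma z-\mb y,\qquad(e^*p^i_r)_{i\le m}=\mc z+\md y,
\]
where
\begin{equation}\label{abcd}
\begin{aligned}
\ma&=I_2+O(\Delta^2),&\mb_i&=\int_r^se^*K^i_te\,dt+O(\Delta^3),\\
\md&=I_{2m}+O(\Delta^2),&\mc_i&=\int_r^se^*\bM^i_te\,dt+O(\Delta^3).
\end{aligned}
\end{equation}
The constants, and the required smallness of $\Delta$, depend only on the
players.

\begin{lemma}\label{recursion}
If $\pi\in\cP_s$ and $g\in\cG_r$, then for all small $\eps>0$,
\[
\mc+\eps\,\md\pi(I_2+\eps\mb\pi)^{-1}\ma\in\cP_r,\qquad
\mb+\eps\,\ma(I_2+\eps g\mc)^{-1}g\md\in\cG_s .
\]
\end{lemma}

\begin{proof}
Let $\pi_i=\eta^*P^i\eta$. Extend the future at $s$ to a future at $r$ by adding
the gate $\sqrt\eps\,\eta e^*$ at time $s$. It is regular for $\eps=0$, hence for
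small $\eps$. If $X_r=ez$, the solution of \eqref{bvp} satisfies \eqref{local}
with $y=\eps\pi(\ma z-\mb y)$. Solving for $y$ and computing $\mc z+\md y$ gives
the first claim.

Let $g_i=\zeta^*G^i\zeta$. Extend the past at $r$ to a past at $s$ by adding the
gate $\sqrt\eps\,e\zeta^*$ at time $r$. If $p^i_{s-}=ey^i$, then \eqref{local}
holds with $z=-\eps g(\mc z+\md y)$. Computing $\ma z-\mb y$ gives the second
claim.
\end{proof}

The next lemma does not use (c).

\begin{lemma}\label{span}
For $0<r<T$, in the exterior square $\ext^2\R^m$,
\[
\ext^2\cH_r\subset\operatorname{span}\{\pi_{11}\wedge\pi_{12}:\pi\in\cP_r\},\qquad
\ext^2\cK_r\subset\operatorname{span}\{g_{11}\wedge g_{21}:g\in\cG_r\}.
\]
\end{lemma}

\begin{proof}
Let $V_r$ be the span of $\cP_r$, and let $V_r^{(2)}$ be the span of the tensors
$\pi\otimes\pi$ with $\pi\in\cP_r$. Both are finite-dimensional. Write
$\pi\odot\pi':=\pi\otimes\pi'+\pi'\otimes\pi$, and define a linear map $\omega$ by
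$\omega(\pi\otimes\pi'):=\pi_{11}\wedge\pi'_{12}$. The first claim is that
$\ext^2\cH_r\subset\omega(V^{(2)}_r)$.

\smallskip\noindent\underline{Step 1: monotonicity.}
For $\pi\in\cP_s$, the curve in Lemma \ref{recursion} has the expansion
$\mc+\eps\md\pi\ma-\eps^2\md\pi\mb\pi\ma+O(\eps^3)$. Its Taylor coefficients lie
in $V_r$, and those of its tensor square lie in $V_r^{(2)}$. Thus
\begin{equation}\label{taylor}
\mc,\ \md\pi\ma\in V_r,\qquad\mc\odot\md\pi\ma\in V_r^{(2)},\qquad
\Theta(\pi\otimes\pi)\in V_r^{(2)},
\end{equation}
where $\Theta$ is the linear map
\[
\Theta(\pi\otimes\pi'):=\md\pi\ma\otimes\md\pi'\ma-\mc\odot\md\pi\mb\pi'\ma .
\]
By linearity, the first two statements in \eqref{taylor} hold for all
$\pi\in V_s$, and $\Theta$ maps $V_s^{(2)}$ into $V_r^{(2)}$. Since $\mb$ and $\mc$
are $O(\Delta)$, we have $\Theta=I+O(\Delta^2)$.

Now let $0<r<s\le T$ be arbitrary and divide $[r,s]$ into $N$ equal parts. The
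composition of the $N$ maps $\Theta$ sends $V_s^{(2)}$ into $V_r^{(2)}$ and equals
$I+O(1/N)$. Letting $N\to\infty$, we obtain $V_s^{(2)}\subset V_r^{(2)}$. The maps
$\pi\mapsto\md\pi\ma$ give $V_s\subset V_r$ in the same way.

\smallskip\noindent\underline{Step 2: running weights.}
Let $0<t'<t<T$ and let $e:\R^2\to\bL_{t'}$ be an isometry. Suppose that $t$ is a
Lebesgue point of $s\mapsto(e^*\bM^i_se)_{i\le m}$, with value $\mu$. We call
$h:=\mu_{11}$ a \emph{running vector at time $t$}. Apply \eqref{taylor} on
$(t,t+\Delta)$, divide by $\Delta$ and let $\Delta\to0$. By \eqref{abcd} and Step 1,
\[
\mu\in V_t,\qquad\mu\odot\pi\in V_t^{(2)}\quad\text{for all }\pi\in V_s,\ s>t .
\]
A \emph{terminal vector} is one of the form
$(\langle\xi,\bQ^i\xi\rangle)_{i\le m}$ with $\xi\in\bL_T$.

Let $h'$ be a running vector at a time $s>t$, or a terminal vector, in which
case we put $s=T$. Then $h'=\pi'_{11}$ for some $\pi'\in V_s$. By congruence,
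$V_s$ contains $(h'_iww^\top)_{i\le m}$ for every $w\in\R^2$. So it contains the
element $\pi$ with $\pi_{11}=\pi_{22}=0$ and $\pi_{12}=\pi_{21}=h'$. Therefore
$h\wedge h'=\omega(\mu\odot\pi)$ belongs to $\omega(V_t^{(2)})$, which is contained
in $\omega(V_r^{(2)})$ if $t>r$.

\smallskip\noindent\underline{Step 3: terminal weights.}
Put $q(\xi,\xi'):=(\langle\xi,\bQ^i\xi'\rangle)_{i\le m}$. By the definition of
$\cP_T$, we have $q(u,u)\wedge q(u,v)\in\omega(V_T^{(2)})$ for all $u,v\in\bL_T$.
With $u=\xi+\xi'$ and $v=\xi-\xi'$,
\[
\big(q(u,u)+q(v,v)\big)\wedge q(u,v)=-4\,q(\xi,\xi)\wedge q(\xi',\xi').
\]
So the wedge product of two terminal vectors lies in
$\omega(V_T^{(2)})\subset\omega(V_r^{(2)})$.

\smallskip\noindent\underline{Step 4: conclusion.}
Fix $t_0$. Let $c$ be orthogonal to the terminal vectors and to the running
vectors at times in $(r,T)\setminus\{t_0\}$. Then $\bQ(c)=0$. Moreover, for each
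$t'\in(r,T)$ and $\xi\in\bL_{t'}$ we have $\langle\xi,\bM_t(c)\xi\rangle=0$ for
a.e.\ $t>t'$. By separability, and since $\bigcup_{t'<t}\bL_{t'}$ is dense in
$\bL_t$, it follows that $H(c)=0$ on $\X(r)$. The span of these vectors
therefore contains $\cH_r$.

Step 2 now shows that $h\wedge h'\in\omega(V_r^{(2)})$ for every running vector
$h$ at a time $t_0>r$ and every $h'\in\cH_r$. As the running and terminal
vectors after $r$ span $\cH_r$, Step 3 completes the proof of the first claim.

For the second claim, transpose the second formula of Lemma \ref{recursion}. It
becomes the first one, for $g^\top$, with $(\ma,\mb,\mc,\md)$ replaced by
$(\ma^\top,\mc^\top,\mb^\top,\md^\top)$ and with time reversed. Steps 1, 2 and 4
then apply with $K^i$ in place of $\bM^i$, on the intervals $(t-\Delta,t)$, and
without terminal vectors. These intervals are admissible because $e$ takes its
values in $\bL_{t'}$ with $t'<t$.
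\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
The left-hand side of \eqref{identity} is the scalar product of
$g_{11}\wedge g_{21}$ and $\pi_{11}\wedge\pi_{12}$. By Lemmas \ref{sign} and
\ref{span}, (c) implies $\ext^2\cK_r\perp\ext^2\cH_r$ for every $r$. This is (R).
\end{proof}

\begin{remark}
(i) If there is a single block in \S2.1, the equilibrium trajectory is the
optimal trajectory of one agent with input matrix $K(h^*)^{1/2}$, unit control
weight and state weight $H(k^*)$.

(ii) The theorem quantifies over all bounded dynamics, with no prescribed
bound. Players who violate (R) may well have a NEP for particular dynamics, as
in \cite{CDH}.
\end{remark}

\section{The time-invariant deterministic game}

In this section $C^i,N^i,M^i,Q^i$ and $A$ are constant matrices, and
$\Gamma^i,R^i,D,\sigma,\alpha,\beta$ vanish. Let $K:=(K^1\ \cdots\ K^m)$, let $M$
and $Q$ be the block columns formed by the $M^i$ and the $Q^i$, and let
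$\bA:=\operatorname{diag}(A,\dots,A)$. Taking expectations in the equilibrium
equations, we see that a NEP exists if and only if
\begin{equation}\label{ode}
\dot X=AX-Kp,\qquad\dot p=-\bA^\top p-MX,\qquad p_T=QX_T
\end{equation}
has a solution with $X_0=x$. Let $d(A,T)$ be the determinant of the map
$X_T\mapsto X_0$ defined by \eqref{ode}. A NEP exists for every $x$ if and only
if $d(A,T)\ne0$, and $d(A,0)=1$. Condition (R) now says that there are symmetric
matrices $\bar K,\bar M,\bar Q$ with
\begin{equation}\label{tensor}
\sum K^i\otimes M^i=\bar K\otimes\bar M,\qquad\sum K^i\otimes Q^i=\bar K\otimes\bar Q .
\end{equation}

\begin{theorem}[Existence for all constant system matrices]\label{lti}
In this setting, a NEP exists for every constant $A$, every $T>0$ and every
$x$ if and only if \eqref{tensor} holds. If \eqref{tensor} fails, the horizon of
the game without NEP can be taken arbitrarily small.
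\end{theorem}

A \emph{dual system} consists of $u_1,u_2,v_1,v_2\in\R^n$ with
$v_j\cdot u_l=\delta_{jl}$. For a family $(S^i)_{i\le m}$ of symmetric matrices
we set
\[
S_{jl}:=\sum_i(v_j^\top K^iv_1)(u_1^\top S^iu_l),\qquad j,l=1,2 .
\]

\begin{lemma}\label{plane}
Let $n\ge2$ and $S^i\ge0$. If $\det(S_{jl})\ge0$ for every dual system, then
$\sum K^i\otimes S^i=\bar K\otimes\bar S$ for some symmetric $\bar K,\bar S$.
\end{lemma}

\begin{proof}
Let $F(v,u):=\sum(v^\top K^iv)(u^\top S^iu)$. Take two planes $V,U\subset\R^n$ on
which the pairing $v\cdot u$ is non-degenerate, and identify them with $\R^2$ by
dual bases. Put $e(\theta):=(\cos\theta,\sin\theta)$ and
$f(\theta,\phi):=F(e(\theta),e(\phi))$, and let $J$ be the rotation by $\pi/2$. If
$c:=\cos(\theta-\phi)\ne0$, then
\[
v_1=e(\theta),\quad u_1=e(\phi)/c,\quad v_2=Ju_1,\quad u_2=Jv_1
\]
is a dual system. Here $v_2\in e'(\theta)+\R v_1$ and $u_2\in c\,e'(\phi)+\R u_1$,
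so that $4c^2\det(S_{jl})=ff_{\theta\phi}-f_\theta f_\phi$. By continuity, this
expression is non-negative everywhere.

Discard the indices for which the form $K^i$ vanishes on $V$ or the form $S^i$
vanishes on $U$. If the sum of the remaining $K^i$ is singular on $V$, they are
multiples of one form there, and $f$ is a function of $\theta$ times a function
of $\phi$. Otherwise $f(\cdot,\phi)>0$ for all but finitely many $\phi$ modulo
$2\pi$. For such $\phi$, the function $f_\phi/f$ is periodic and non-decreasing
in $\theta$, hence constant in $\theta$. By analyticity, $f$ is again a product.

Thus $F(v,u)F(v',u')=F(v,u')F(v',u)$ for $v,v'\in V$ and $u,u'\in U$. By density
this holds for all $v,v',u,u'\in\R^n$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lti}]
Sufficiency follows from Theorem \ref{main}. Conversely, suppose that for some
$T_0>0$ we have $d(A,T)\neq0$, and hence $d(A,T)>0$, for all $A$ and all $T<T_0$.
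We may remove the players with $K^i=0$. We may also assume $n\ge2$, since
\eqref{tensor} always holds for $n=1$.

\smallskip\noindent(i) \underline{Asymptotics of the determinant.}
Fix a dual system and $a\in\{-1,1\}$. Let $\hat A$ have the eigenvalue $5$ on
$u_1$, the eigenvalue $a$ on $u_2$, and the eigenvalue $-10$ on
$\{v_1,v_2\}^\perp$. Take $A=\lambda\hat A$ and $T=\lambda^{-1}\log\lambda$, with
$\lambda\to\infty$. No two eigenvalues of $\hat A$ have sum zero, so the equations
\[
\hat A\tilde K^i+\tilde K^i\hat A^\top=K^i,\qquad
\hat A^\top\tilde M^i+\tilde M^i\hat A=M^i
\]
have unique solutions. With $a_1=5$ and $a_2=a$, they satisfy
\begin{equation}\label{lyap}
v_j^\top\tilde K^iv_1=\frac{v_j^\top K^iv_1}{5+a_j},\qquad
u_1^\top\tilde M^iu_l=\frac{u_1^\top M^iu_l}{5+a_l}.
\end{equation}
By the implicit function theorem, the equations
\[
AG+G\bA^\top+GMG=K,\qquad\bA^\top\Pi+\Pi A+\Pi K\Pi=M
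\]
have solutions $G=\lambda^{-1}\tilde K+O(\lambda^{-3})$ and
$\Pi=\lambda^{-1}\tilde M+O(\lambda^{-3})$. As in \cite{Ch}, the substitution
$X=\xi+G\chi$, $p=\chi-\Pi\xi$ decouples \eqref{ode} into
\[
\dot\xi=(A+K\Pi)\xi,\qquad\dot\chi=-(\bA^\top+MG)\chi,\qquad\chi_T=P\xi_T,
\]
where $P:=(I-QG)^{-1}(Q+\Pi)$. We have $X_T=(I+GP)\xi_T$ and
$X_0=Y^{-1}(I+YZ)\xi_T$, with
\[
Y:=e^{T(A+K\Pi)},\qquad Z:=Ge^{T(\bA^\top+MG)}P .
\]
For large $\lambda$, $\det(I+YZ)$ therefore has the sign of $d(A,T)$, so it is
positive.

Both exponents are $\log\lambda$ times an $O(\lambda^{-2})$ perturbation of a fixed
diagonalizable matrix. Duhamel's formula gives
\[
e^{T(\bA^\top+MG)}=\lambda^5\big(\operatorname{diag}(v_1u_1^\top,\dots,v_1u_1^\top)
+O(\lambda^{-2}\log\lambda)\big).
\]
Applied to the exterior powers of $Y$, it gives $\|Y\|=O(\lambda^5)$ and
\[
\ext^2Y=\lambda^{5+a}\big((u_1\wedge u_2)(v_1\wedge v_2)^\top+o(1)\big),\qquad
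\|\ext^kY\|=O(\lambda^{5+a-10(k-2)})\quad(k\ge3).
\]
Moreover $P(I-GQ)=Q+\lambda^{-1}\tilde M+O(\lambda^{-2})$. Hence
$Z=\lambda^4Z_\lambda(I-GQ)^{-1}$, where
\[
Z_\lambda=\sum\tilde K^iv_1u_1^\top(Q^i+\lambda^{-1}\tilde M^i)+O(\lambda^{-2}\log\lambda).
\]
In the expansion $\det(I+YZ)=\sum_k\operatorname{tr}(\ext^kY\,\ext^kZ)$, the terms
with $k\ne2$ are $O(\lambda^9)$. We conclude that
\begin{equation}\label{asym}
0<\lambda^{13+a}\Big(\det(v_j^\top Z_\lambda u_l)_{j,l}
+o\big(\|\ext^2Z_\lambda\|\big)\Big)+O(\lambda^9).
\end{equation}

\smallskip\noindent(ii) \underline{The terminal weights.}
By \eqref{lyap}, the leading order of \eqref{asym} gives $\det(Q_{jl})\ge0$. By
Lemma \ref{plane}, $\sum K^i\otimes Q^i=\bar K\otimes\bar Q$.

If this tensor vanishes, taking traces shows that every $Q^i$ is zero. Then
$Z_\lambda=O(\lambda^{-1})$, and the order $\lambda^{11+a}$ of \eqref{asym} gives
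$\det(M_{jl})\ge0$. Lemma \ref{plane} yields \eqref{tensor}. In the remaining
case, partial traces show that $\bar K$ and $\bar Q$ can be taken non-negative
and non-zero.

\smallskip\noindent(iii) \underline{The running weights.}
Now $\sum\tilde K^iv_1u_1^\top Q^i$ has rank at most one, so that
$\|\ext^2Z_\lambda\|=O(\lambda^{-1})$. Put
\[
E:=\sum_i\big\{(v_1^\top\bar Kv_1)(v_2^\top K^iv_1)-(v_2^\top\bar Kv_1)(v_1^\top K^iv_1)\big\}M^i,
\qquad\rho:=\frac{10}{5+a}\in\Big\{\frac53,\frac52\Big\}.
\]
By \eqref{lyap}, the order $\lambda^{12+a}$ of \eqref{asym} gives
\[
\rho\,(u_1^\top\bar Qu_1)(u_1^\top Eu_2)-(u_1^\top\bar Qu_2)(u_1^\top Eu_1)\ge0 .
\]
Replacing $(u_1,v_2)$ by $(u_1+tu_2,\ v_2-tv_1)$ gives another dual system, with
the same $E$. Let $q(t)$ and $\nu(t)$ be the values of the forms $\bar Q$ and $E$
at $u_1+tu_2$. Then $\rho q\nu'-q'\nu\ge0$ on $\R$, for both values of $\rho$.

Suppose $\bar Qu_2\ne0$, so that $q$ has degree two. If $\nu$ is non-zero of
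degree $k\le2$, the leading term of $\rho q\nu'-q'\nu$ is $(k\rho-2)t^{k+1}$ times
a non-zero constant independent of $\rho$. For $k=0$ and $k=2$ its degree is odd.
For $k=1$ its sign depends on $\rho$. Each case is impossible, so $\nu=0$. By
density, $u_1^\top Eu_1=0$ for every dual system.

Fix $u\neq0$ and set $K_u:=\sum(u^\top M^iu)K^i$. We have shown that
\[
(v^\top\bar Kv)(w^\top K_uv)=(w^\top\bar Kv)(v^\top K_uv)
\]
whenever $v\cdot u=1$ and $w\cdot u=0$. This is linear in $w$ and trivially true
for $w=v$, so it holds for all $w$. By homogeneity and density it holds for all
$v$. Thus $v^\top K_uv/v^\top\bar Kv$ has zero gradient wherever it is defined,
and $K_u$ is a multiple of $\bar K$. Since $u$ is arbitrary,
$\sum K^i\otimes M^i=\bar K\otimes\bar M$ for some $\bar M$.
\end{proof}

\section{Examples}

\begin{example}[Three players without proportionality]
Let $n=2$, $F=\operatorname{diag}(1/2,0)$, $\Gamma^i=R^i=0$ and
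\[
(K^1,K^2,K^3)=(I+F,\ I-F,\ I),\qquad(Q^1,Q^2,Q^3)=(I+F,\ I+F,\ I-2F),\qquad M^i=Q^i .
\]
Neither family consists of multiples of one matrix, but
$\sum K^i\otimes Q^i=3I\otimes I$. These players have a unique NEP for all
dynamics, on every horizon. More generally, \eqref{tensor} holds when inputs and
state weights are uncorrelated across the players.
\end{example}

\begin{example}[Nonexistence in dimension one]
Let $n=1$, $m=2$, $N^1=N^2=C^1=1$ and $C^2_t=1+t$. Take $Q^1=M^2=1$, and let all
other state weights vanish. Then $\cK_r=\cH_r=\R^2$ for every $r$. On any horizon,
Theorem \ref{main} provides random step processes $A,D$ and a bounded $\beta$ for
which the game has no $\eps$-NEP when $\eps$ is small.

This cannot happen with deterministic $A,D,\beta$ and $\sigma=\alpha=0$. In that
case the equilibrium equations are decoupled by the system
\[
-\dot P^i=2(A+D)P^i+M^i-P^i\sum_jK^jP^j,\qquad P^i_T=Q^i .
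\]
Its solution is non-negative and dominated by that of its linear part, so it
exists on $[0,T]$.
\end{example}

\begin{example}[Commutation cannot be removed]
In the setting of Section 3, let $n=m=2$, let $(e_1,e_2)$ be the standard basis,
and take
\[
C^i=e_i,\qquad N^i=1,\qquad Q^i=e_ie_i^\top,\qquad M^i=\eps e_ie_i^\top,\qquad
A=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.
\]
Each player acts on her own coordinate and cares only about it. Here
$\sum K^iQ^i=I$, $\sum K^iM^i=\eps I$ and $D=R^i=0$. For $\eps>0$, all the
hypotheses of the existence theorem of \cite{CDH} hold except (H2)(iii). For
$\eps=0$, using $e^{tA}=I+tA$, we find
\[
d(A,T)=\det\Big(I+\sum_i\int_0^Te^{tA}K^ie^{tA^\top}dt\;Q^i\Big)
=(1+T)^2+\frac{T^3(8-T)}{12}.
\]
So $d(A,12)=-407$, and $d(A,12)$ is still negative for small $\eps>0$. For each
such $\eps$ there are a horizon $T\in(0,12)$ and an initial state for which the
game has no NEP.
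\end{example}

\end{document}
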